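# Sharp condition-number exponents for the unrestarted Fletcher–Reeves and Dai–Yuan methods under scaled Wolfe line searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maiza, Ziadi, Saleh and Almaymuni proposed multiplying both strong Wolfe tolerances by $\|g_k\|^2/\|d_k\|^2$. We determine what this scaling does to the speed of the unrestarted Fletcher–Reeves and Dai–Yuan methods, for Wolfe parameters $0<\delta<\sigma\le1/15$. On a strictly convex quadratic with condition number $\kappa$, every admissible sequence of steplengths reduces the error by a factor $\varepsilon$ within $O(\sqrt\kappa\,(1+\sigma\log(\kappa/\varepsilon))\log(2/\varepsilon))$ iterations. A similar bound holds from any starting point for strongly convex functions with Lipschitz gradient and Hessian, with a factor exponential in a measure of the initial nonlinearity. If the scaling factor is raised to a power $\nu\in(0,1]$, the worst case on quadratics is $\kappa^{1/(1+\nu)}$, up to logarithms. Under the ordinary strong Wolfe conditions it is at least of order $\kappa/\log^4\kappa$. Thus $\nu=1$ is the smallest power that preserves the square-root complexity of these methods.

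**Keywords:** conjugate gradient methods; inexact line search; iteration complexity; condition number; first integrals

## 1. Introduction

We consider the problem
$$f^*=\min_{x\in\mathbb R^n}f(x),\tag{P}$$
where $f$ has gradient $g$. A conjugate gradient (CG) method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.1}$$
With $y_k=g_{k+1}-g_k$, we study the one-parameter family [4]
$$\beta_k=\frac{\|g_{k+1}\|^2}{\omega\|g_k\|^2+(1-\omega)d_k^ty_k},\qquad 0\le\omega\le1.\tag{1.2}$$
It contains the Fletcher–Reeves (FR) formula [2] for $\omega=1$ and the Dai–Yuan (DY) formula [3] for $\omega=0$.

On a strictly convex quadratic with condition number $\kappa$ and with exact steplengths, these methods need $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, against $O(\kappa\log(1/\varepsilon))$ for steepest descent. In high dimension no first-order method has a better order [5]. Implementations, however, use inexact steplengths, usually chosen by the strong Wolfe conditions. These conditions give global convergence of FR and DY [3, 6], but the proofs do not show that the advantage over steepest descent survives.

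It has long been known that the speed of CG is fragile. Crowder and Wolfe [7] showed that a wrong first direction destroys finite termination, and Powell [8] described how FR can become trapped in very short steps. Accuracy conditions for the line search were given in [9–11]. They yield convergence or, with restarts, $n$-step local rates, rather than bounds in terms of $\kappa$. Greenbaum [12] analyzed linear CG under perturbations of the size of rounding errors. More recently, the worst-case rates found in [13] for classical formulas are no better than those of steepest descent, and the variant that minimizes over the plane of $g_k$ and $d_{k-1}$ was shown in [14] not to be accelerated. Karimi and Vavasis [15] obtain an accelerated bound by falling back on accelerated gradient steps. To our knowledge, no bound of order $\sqrt\kappa$ is known for a classical formula under an inexact Wolfe-type search whose parameters do not depend on $\kappa$, even on quadratics.

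Maiza et al. [1] multiplied both strong Wolfe tolerances by $q_k=\|g_k\|^2/\|d_k\|^2$. They did so to suit a new conjugate parameter, and suggested that the search could serve other methods too. Their convergence proof gives no rate, and it takes a positive lower bound on the steplengths for granted.

We show that their scaling is the critical one for the family (1.2). Replace $q_k$ by $q_k^\nu$, so that $\nu=0$ is the strong Wolfe search and $\nu=1$ is the search of [1]. For $0<\nu\le1$, Theorems 3.1 and 4.1 show that the worst-case number of iterations on quadratics, over all admissible steplengths and for a small fixed accuracy, is
$$\kappa^{1/(1+\nu)}\quad\text{up to logarithmic factors.}$$
The lower bound also holds for $\nu=0$, however small the fixed tolerance is. The upper bound extends to strongly convex functions with Lipschitz gradient and Hessian, at the cost of a factor $e^{C\eta}$, where $\eta$ measures the initial nonlinearity. All results concern the methods without restarts.

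The proofs use three quantities that exact line searches conserve on a quadratic. The first leads, for exact CG, to an error bound of Meurant and Tichý [16]. The other two are modelled on the integrals of Joachimsthal and Uhlenbeck for geodesics and billiards on quadrics [17, 18]. The final counting by the Cauchy–Schwarz inequality follows Nemirovsky and Yudin [5].

Section 2 presents the algorithm and its descent property. Section 3 proves the upper bound, Section 4 constructs the worst-case problems, and Section 5 concludes.

## 2. The conjugate gradient algorithm

### 2.1. The scaled line search and the corresponding algorithm

Fix $0\le\nu\le1$ and $0<\delta<\sigma\le1/15$. This includes all values of $\sigma$ allowed in [1]. A steplength $\alpha_k>0$ is *admissible* if
$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta q_k^\nu\,\alpha_kg_k^td_k,\tag{2.1}$$
$$|g(x_k+\alpha_kd_k)^td_k|\le-\sigma q_k^\nu\,g_k^td_k.\tag{2.2}$$

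**Algorithm 1.**

- *Step 0.* Choose $x_0$ and $\omega\in[0,1]$. Set $d_0=-g_0$ and $k=0$.
- *Step 1.* If $g_k=0$, stop. Otherwise take any admissible $\alpha_k$ and set $x_{k+1}=x_k+\alpha_kd_k$.
- *Step 2.* Compute $\beta_k$ by (1.2) and $d_{k+1}$ by (1.1). Increase $k$ and return to Step 1.

It is convenient to rescale the directions. Put $a_0=\|g_0\|^{-2}$, $a_{k+1}=a_k/\beta_k$, $v_k=a_kd_k$ and $\tau_k=\alpha_k/a_k$. With $v_{-1}=0$, the iteration becomes
$$v_k=v_{k-1}-a_kg_k,\qquad x_{k+1}=x_k+\tau_kv_k.\tag{2.3}$$
We also write
$$A_k=\sum_{j\le k}a_j,\quad V_k=\|v_k\|^2,\quad b_k=a_k\|g_k\|^2,\quad p_k=-g_k^tv_k,\quad \rho_k=g_{k+1}^tv_k,$$
with $\rho_{-1}=0$. The *residual* $\rho_k$ is the line search error, and (2.2) reads $|\rho_k|\le\sigma q_k^\nu p_k$.

### 2.2. The sufficient descent property

The induction below is of the type introduced by Al-Baali [6].

**Theorem 2.1.** *Let $f$ be continuously differentiable and bounded below. As long as $g_k\ne0$, an admissible steplength exists, $a_k>0$, and $g_k^td_k\le-0.9\|g_k\|^2$. Moreover,*
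$$b_k=1+(1-\omega)\rho_{k-1},\qquad p_k=1-\omega\rho_{k-1},\qquad|\rho_k|\le\tfrac1{10},\tag{2.4}$$
$$|V_k-A_k|\le2\sum_{j\le k}a_j|\rho_{j-1}|\le\tfrac15A_k,\qquad|\rho_k|\le2\sigma\,(a_k/A_k)^\nu.\tag{2.5}$$

*Proof.* We have $b_0=p_0=1$. Suppose that $a_k>0$, that $|\rho_{k-1}|\le1/10$, and that the two identities in (2.4) hold at index $k$. Then $-g_k^td_k/\|g_k\|^2=p_k/b_k\ge0.9$, so $q_k\le5/4$. Hence $0<\delta q_k^\nu<\sigma q_k^\nu\le1/12$, and an admissible step exists by the standard result for the strong Wolfe conditions [19, Lemma 3.1]. It satisfies $|\rho_k|\le p_k/12\le1/10$.

The denominator of (1.2) equals
$$\frac{\omega b_k+(1-\omega)(p_k+\rho_k)}{a_k}=\frac{1+(1-\omega)\rho_k}{a_k}>0.$$
Therefore $b_{k+1}=1+(1-\omega)\rho_k$ and $p_{k+1}=b_{k+1}-\rho_k$, which completes the induction.

By (2.3), $V_k-V_{k-1}=a_k(1-(1+\omega)\rho_{k-1})$. This gives the first part of (2.5). The second part follows from $q_k=a_kb_k/V_k\le\frac{11}8a_k/A_k$. □

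## 3. The convergence analysis

**Assumption 3.1.** $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f\preceq LI$, with $\mu>0$. We write $\kappa=L/\mu$.

**Assumption 3.2.** $\nabla^2f$ is Lipschitz continuous with constant $M$ on the level set $\{x:f(x)\le f(x_0)\}$.

The nonlinearity of the problem is measured by
$$\eta=M\mu^{-3/2}\sqrt{f(x_0)-f^*}.$$
It vanishes for quadratics, and it is at most $1$ near the minimizer.

We translate so that the minimizer is $0$ and $f^*=0$. Put $f_k=f(x_k)$, $D_k=f_k-f_{k+1}$, $s_k=x_{k+1}-x_k$ and $\eta_k=M\mu^{-3/2}\sqrt{f_k}\le\eta$. We use the standard inequalities
$$2\mu f_k\le\|g_k\|^2\le2Lf_k,\qquad\mu\|x_k\|^2\le2f_k.$$
In this section $0<\nu\le1$, and $C$ denotes constants that depend only on $\nu$ and $\sigma/\delta$.

**Lemma 3.1.** *Every step satisfies*
$$\tau_k\le C(1+\eta_k)D_k,\qquad\left|\tfrac12\tau_k(p_k-\rho_k)-D_k\right|\le C\eta_kD_k.$$

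*Proof.* Let $\varphi(t)=f(x_k+ts_k)$ and $u=\min_{[0,1]}\varphi''\ge\mu\|s_k\|^2$. Since $M\|s_k\|\le3\mu\eta_k$, we have $u\le\varphi''\le(1+3\eta_k)u$ on $[0,1]$. Also,
$$\tau_k(p_k+\rho_k)=\int_0^1\varphi''(t)\,dt,\qquad D_k+\tau_k\rho_k=\int_0^1t\varphi''(t)\,dt.$$
Conditions (2.1) and (2.2) together give $\tau_k|\rho_k|\le(\sigma/\delta)D_k$. The second identity therefore yields $u\le CD_k$, and the first then bounds $\tau_k$. Finally,
$$D_k-\tfrac12\tau_k(p_k-\rho_k)=\int_0^1(t-\tfrac12)\varphi''(t)\,dt,$$
which has modulus at most $\frac34\eta_ku$. □

Fix $0<\varepsilon<1$, and let $N\ge1$ be such that $f_k>\varepsilon f_0$ for all $k<N$. Define
$$K_k=\mu A_kf_k,\qquad K=\max\{1,K_0,\dots,K_{N-1}\},$$
$$\ell=\log(6\kappa K/\varepsilon),\qquad\Lambda=1+\sigma\log(\kappa/\varepsilon).$$
Since $A_{N-1}/a_0\le2\kappa K/\varepsilon$, comparison with integrals gives
$$\sum_{k<N}\frac{a_k}{A_k}\le\ell,\qquad\sum_{k<N}\frac{D_k}{f_k}\le\ell,\qquad\sum_{k<N}\frac{D_k}{\sqrt{f_k}}\le2\sqrt{f_0}.\tag{3.1}$$

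The first inequality shows the effect of the scaling. For $\nu=1$, the sum of all line search errors is only logarithmic, by (2.5).

**Lemma 3.2.** *Both $K^\nu$ and $1+\sigma\ell$ are at most $Ce^{C\eta}\Lambda$.*

*Proof.* Induction on (2.3) gives
$$2A_kf_k+v_k^tx_k=\sum_{j\le k}a_j(2f_j-g_j^tx_j)+\sum_{j<k}(\tau_jV_j-2A_jD_j).\tag{3.2}$$
The right side vanishes for exact steps on a quadratic. We bound it for $k<N$.

Convexity and the error bound for the trapezoidal rule give $2f_j-g_j^tx_j\le\chi(f_j)$, where $\chi(t)=\min\{t,M(t/\mu)^{3/2}\}$. On $[f_{j+1},f_j]$ the slope of $\chi$ is at most $\frac32\eta_j$. Summation by parts then bounds the first sum in (3.2) by
$$A_kf_k+\tfrac32\sum_{j<k}\eta_jA_jD_j.$$

For the second sum, write
$$\tau_jV_j-2A_jD_j=\tau_j(V_j-A_j)+\tau_jA_j(1-p_j+\rho_j)+2A_j\left(\tfrac12\tau_j(p_j-\rho_j)-D_j\right).$$
By Theorem 2.1 and Lemma 3.1, this is at most
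$$C(1+\eta)D_j\Big[\sum_{i\le j}a_i|\rho_{i-1}|+A_j(|\rho_{j-1}|+|\rho_j|)\Big]+C\eta_jA_jD_j.$$

Now $\mu a_if_i\le b_i/2\le1$, so (2.5) gives, for $i<N$,
$$K_i|\rho_i|\le2\sigma K_i^{1-\nu}(\mu a_if_i)^\nu\le2\sigma K^{1-\nu}.$$
Since $K_i\le K_{i-1}+1$, we also have $K_i|\rho_{i-1}|\le4\sigma K^{1-\nu}$. Using $\sum_{j\ge i}D_j\le f_i$ and (3.1), we obtain
$$\mu\sum_{j<k}D_j\sum_{i\le j}a_i|\rho_{i-1}|\le\sum_{i<k}\frac{a_i}{A_i}K_i|\rho_{i-1}|\le4\sigma K^{1-\nu}\ell,$$
$$\mu\sum_{j<k}D_jA_j(|\rho_{j-1}|+|\rho_j|)\le6\sigma K^{1-\nu}\ell.$$

On the left of (3.2), $|v_k^tx_k|\le(2.4A_kf_k/\mu)^{1/2}\le\frac12A_kf_k+1.2/\mu$. Collecting these estimates,
$$K_k\le C(1+\eta)(1+\sigma K^{1-\nu}\ell)+C\sum_{j<k}\frac{\eta_jD_j}{f_j}K_j.$$
By (3.1), $\sum_j\eta_jD_j/f_j\le2\eta$. The discrete Gronwall inequality therefore gives $K^\nu\le Ce^{C\eta}(1+\sigma\ell)$. Finally,
$$1+\sigma\ell\le2\Lambda+\log K\le2\Lambda+(2/\nu)K^{\nu/2}.$$
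Solving the resulting quadratic inequality for $K^{\nu/2}$ proves both claims. □

The next lemma bounds the steplengths from below. Let
$$H_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad Q_k=v_k^tH_kv_k,\qquad B_k=\|g_k\|^2Q_k.$$
Then $g_{k+1}=g_k+\tau_kH_kv_k$, and so
$$\tau_kQ_k=p_k+\rho_k\in[0.8,1.2],\qquad\alpha_kB_k=b_k(p_k+\rho_k)\ge\tfrac12.\tag{3.3}$$

**Lemma 3.3.** *For $k<N$,*
$$\frac1{2\alpha_k}\le B_k\le L\Big(2+9\sum_{j<k}|\rho_j|+C\eta(1+\eta)K^{3/2}\Big).$$
*For a quadratic the last term is absent, and the bound holds for all $k$ and also for $\nu=0$.*

*Proof.* For a symmetric matrix $H$ with $0\prec H\preceq LI$, define
$$m=g^tv+\tfrac12,\qquad\mathcal I_H(g,v)=\|g\|^2\,v^tHv-2m\,g^tHv.$$
With $H=H_j$, iteration $j$ consists of two moves.

- The *drift* $\dot g=Hv$, $\dot v=0$ lasts a time $\tau_j$ and takes $(g_j,v_j)$ to $(g_{j+1},v_j)$. Along it, $\dot m=v^tHv$ and $\dot{\mathcal I}_H=-2m\|Hv\|^2$.
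- The *kick* $\dot v=-g$, $\dot g=0$ lasts a time $a_{j+1}$ and ends at $(g_{j+1},v_{j+1})$. Along it, $\dot m=-\|g\|^2$ and $\dot{\mathcal I}_H=2m\,g^tHg$.

In both moves $d\mathcal I_H=-\lambda\,d(m^2)$, where $\lambda\in(0,L]$ is a Rayleigh quotient that is constant during the move. We have $m=\frac12+\rho_j$ after the drift and $m=-\frac12+\omega\rho_j$ after the kick. In both cases $|m^2-\frac14|\le1.1|\rho_j|$.

The initial kick starts at $(g_0,0)$, where $\mathcal I_H=0$, and takes $m$ from $\frac12$ to $-\frac12$. Thus the moves up to $(g_k,v_k)$ change $\mathcal I$ by at most $4.4L\sum_{j<k}|\rho_j|$ in total.

It remains to replace $H_{j-1}$ by $H_j$ at each point $(g_j,v_j)$. There $|m|\le0.6$ and $\|g_j\|^2V_j\ge p_j^2\ge0.81$. The replacement therefore changes $\mathcal I$ by at most
$$3\|H_j-H_{j-1}\|\,\|g_j\|^2V_j\le CM\kappa K(\|s_{j-1}\|+\|s_j\|).$$
By Lemma 3.1 and (3.1),
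$$\sum_{j<N}\|s_j\|=\sum_{j<N}\tau_j\sqrt{V_j}\le C(1+\eta)\sqrt{Kf_0/\mu}.$$
So the replacements contribute at most $CL\eta(1+\eta)K^{3/2}$.

Finally, $|g_k^tH_kv_k|\le\sqrt{LB_k}$, whence
$$\mathcal I_{H_k}(g_k,v_k)\ge B_k-1.2\sqrt{LB_k}\ge\tfrac12B_k-L.$$
The claim follows. □

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\nu\le1$ and $0<\varepsilon<1$. For every choice of admissible steplengths, Algorithm 1 reaches $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ within*
$$Ce^{C\eta}\Big(\kappa\,\Lambda^{5/(2\nu)}\log^2\frac2\varepsilon\Big)^{1/(1+\nu)}$$
*iterations, where $\Lambda=1+\sigma\log(\kappa/\varepsilon)$ and $C$ depends only on $\nu$ and $\sigma/\delta$. For a quadratic, $5/(2\nu)$ can be replaced by $1+1/\nu$.*

*In particular, for the line search of [1] the bound is*
$$Ce^{C\eta}\sqrt\kappa\,\Lambda^{5/4}\log\frac2\varepsilon,\qquad\text{and}\qquad C\sqrt\kappa\,\Lambda\log\frac2\varepsilon\quad\text{on quadratics.}$$

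*Proof.* Split the indices $k<N$ into at most $1+\log_2(1/\varepsilon)$ blocks, on each of which $\bar f/2<f_k\le\bar f$ for some $\bar f$. On one block, $\sum a_k\le2K/(\mu\bar f)$ by the definition of $K$, and $\sum\tau_k\le C(1+\eta)\bar f$ by Lemma 3.1. Since $\alpha_k=a_k\tau_k$, the Cauchy–Schwarz inequality gives
$$\sum_{k<N}\sqrt{\alpha_k}\le C\sqrt{(1+\eta)K/\mu}\;\log\frac2\varepsilon.\tag{3.4}$$

By (2.5), (3.1) and Hölder's inequality, $\sum_{j<N}|\rho_j|\le2\sigma\ell N^{1-\nu}$. Lemmas 3.2 and 3.3 then give
$$\alpha_k^{-1}\le Ce^{C\eta}L\,\Lambda^{3/(2\nu)}N^{1-\nu},$$
with $\Lambda$ in place of $\Lambda^{3/(2\nu)}$ for a quadratic. Insert this bound and $K\le Ce^{C\eta}\Lambda^{1/\nu}$ into (3.4), square, and solve for $N$. □

For the value $\sigma=10^{-3}$ used in [1], we have $\Lambda\le2$ whenever $\kappa/\varepsilon\le10^{400}$. In that range the bound on quadratics has the same order as the classical bound for exact CG.

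## 4. Worst-case test problems

We now show that the exponent $1/(1+\nu)$ cannot be improved. The construction times the line search errors to resonate with the largest eigenvalue.

Let $f(x)=\frac12x^tHx$ with $H=\operatorname{diag}(1,\bar H)$ and $0\prec\bar H\preceq\frac12I$. Every residual with $|\rho_k|\le\sigma q_k^\nu p_k$ is attained, by $\tau_k=(p_k+\rho_k)/Q_k$. This step is admissible, because
$$D_k=\tfrac12\tau_k(p_k-\rho_k)\ge\tfrac{11}{24}\tau_kp_k\tag{4.1}$$
implies (2.1). We may therefore specify a run by its residuals.

### 4.1. An integral attached to one eigenvalue

Write $g=(\xi,\bar g)$, $v=(\zeta,\bar v)$ and $R=(I-\bar H)^{-1}$. Set
$$X=\bar g^tR\bar g,\qquad Y=\bar v^t\bar HR\bar v,\qquad W=\bar g^t\bar HR\bar v.$$
With $m=g^tv+\frac12$ as before, define
$$F(g,v)=\xi^2Y+\zeta^2X-2\xi\zeta(W+m)+\xi^2\zeta^2.$$
Let $\theta_k=\xi_k^2/\|g_k\|^2$ and $\phi_k=\zeta_k^2/Q_k$. Let $F_k$ be the value that $F$ would take after an exact drift from $(g_k,v_k)$.

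**Lemma 4.1.** *We have $F_0=0$ and*
$$F_{k+1}-F_k=(\rho_k+\rho_k^2)(\theta_{k+1}-\phi_k)+(\omega\rho_k-\omega^2\rho_k^2)(\theta_{k+1}-\phi_{k+1}).\tag{4.2}$$
*Moreover, for an absolute constant $C$,*
$$F_k\le C(\theta_k+\phi_k)(1+B_k).\tag{4.3}$$

*Proof.* We use $\bar HR=R-I$. In a drift,
$$\dot\xi=\zeta,\qquad\dot X=2W,\qquad\dot W+\dot m=Y+\zeta^2,$$
so $\dot F=-2\zeta^2m$. In a kick,
$$\dot\zeta=-\xi,\qquad\dot Y=-2W,\qquad\dot W+\dot m=-X-\xi^2,$$
so $\dot F=2\xi^2m$.

Hence $dF=-\phi_k\,d(m^2)$ along the drift from $(g_k,v_k)$, and $dF=-\theta_{k+1}\,d(m^2)$ along the next kick. To pass from $F_k$ to $F_{k+1}$, the variable $m$ takes the successive values $\frac12$, $\frac12+\rho_k$, $-\frac12+\omega\rho_k$ and $\frac12$. This gives (4.2). Since $F(g_0,0)=0$, we also get $F_0=0$.

At $(g_k,v_k)$ we have $X\le2\|g_k\|^2$, $Y\le2Q_k$, $W^2\le2B_k$ and $\xi_k^2\zeta_k^2=\theta_k\phi_kB_k$. Together with $|F_k-F(g_k,v_k)|\le\phi_k$, these bounds give (4.3). □

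By (4.3) and (3.3), a large value of $F_k$ forces short steps. The next lemma shows that large values can be reached.

**Lemma 4.2.** *Let $H=\operatorname{diag}(1,\frac12)$ and $g_0=(1,2)$. For every $\bar F>0$ there is a finite run, with nonzero gradients and strict inequality in (2.2), such that $F_{k_0}>\bar F$ for some $k_0$.*

*Proof.* Let
$$\pi_k=(\theta_{k+1}-\phi_k)+\omega(\theta_{k+1}-\phi_{k+1}),$$
evaluated at $\rho_k=0$. If $\pi_k\ne0$, then by (4.2) a small residual with the sign of $\pi_k$ gives $F_{k+1}>F_k$. Initially $\theta_1=\frac45$, $\phi_0=\frac13$ and $\phi_1=\frac23$. So $\pi_0>0$, and we can arrange $F_1>0$.

After an exact step $k$, the future of the method depends only on the orthogonal pair $(g_{k+1},v_k)$. The rescaling $(g,v)\mapsto(tg,v/t)$ changes neither $F$ nor the admissibility of residuals. We may thus normalize
$$v=(\cos\psi,\sin\psi),\qquad g=l(-\sin\psi,\cos\psi).$$
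In these coordinates
$$F=l^2(1+\cos^2\psi)+l\sin\psi\cos\psi.\tag{4.4}$$
The set $\mathcal S$ of such pairs with $F_1\le F\le\bar F$ is compact, and $l\ne0$ on it. Exact steps preserve $F$, so they keep the normalized pair in $\mathcal S$.

We claim that an exact run starting in $\mathcal S$ has some $\pi_k\ne0$. Along such a run $\theta_{k+1}=\Theta(\phi_k)$, where $\Theta(\phi)=(2-2\phi)/(2-\phi)$ has derivative at most $-\frac12$. Suppose that all $\pi_k$ vanish. If $\omega=0$, every $\phi_k$ is the fixed point of $\Theta$. If $\omega>0$, then
$$\phi_{k+1}=\big((1+\omega)\Theta(\phi_k)-\phi_k\big)/\omega.$$
This map at least doubles the distance to that fixed point, so boundedness gives the same conclusion. Consequently $\cos^2\psi_k=z:=\sqrt2-1$ for all $k$.

A kick gives $\psi_{k+1}=\psi_k-\arctan(1/l_k)$. Since $\cos^2\psi$ is unchanged, we must have $\psi_{k+1}\equiv-\psi_k$ modulo $\pi$, that is, $l_k=\cot2\psi_k$. Using $2z-1=-z^2$ in (4.4), we find $F=-z^2/4<0$. This contradiction proves the claim.

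Thus, from each pair in $\mathcal S$, some finite sequence of residuals ending with an exact step increases $F$ and satisfies (2.2) strictly. The same residuals give at least half this increase on a neighborhood of the pair. By compactness, a fixed positive increase is available from every pair in $\mathcal S$. Finitely many repetitions take $F$ above $\bar F$. □

### 4.2. The lower bound

**Theorem 4.1.** *Fix $\omega\in[0,1]$, $\nu\in[0,1]$ and $0<\delta<\sigma\le1/15$. There are constants $c,\varepsilon_0,\kappa_0>0$, depending only on these parameters, with the following property. For every $\kappa\ge\kappa_0$ there exist a strictly convex quadratic with condition number $\kappa$ in at most $\sqrt\kappa+3$ variables, a starting point, and admissible steplengths such that Algorithm 1 satisfies*
$$f(x_k)-f^*>\varepsilon_0(f(x_0)-f^*)\qquad\text{for all }k\le c\,\frac{\kappa^{1/(1+\nu)}}{\log^4\kappa}.$$

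*Proof.* Below, $c$ and $C$ may depend on the fixed parameters but not on $\kappa$. The constants in $O(\cdot)$ are absolute.

*Step 1: the problem.* Let $n_0=\lfloor\sqrt\kappa\rfloor$, and let $\lambda_0,\dots,\lambda_{n_0}$ be the extreme points of the Chebyshev polynomial $T_{n_0}$ transported to $[1/\kappa,1/2]$. Let $w_i$ be the modulus at $0$ of the $i$th Lagrange basis polynomial for these points. The values of the basis polynomials at $0$ alternate in sign, so for large $\kappa$
$$\sum_iw_i=T_{n_0}\Big(\frac{\kappa+2}{\kappa-2}\Big)\le\cosh3<11.$$
Every polynomial $P$ of degree at most $n_0$ satisfies
$$|P(0)|\le\sum_iw_i|P(\lambda_i)|.\tag{4.5}$$

For some $0<\gamma\le1$, take
$$H=\operatorname{diag}(1,\tfrac12,\lambda_0,\dots,\lambda_{n_0}),\qquad g_0=\big(1,2,\gamma\sqrt{\lambda_0w_0},\dots,\gamma\sqrt{\lambda_{n_0}w_{n_0}}\big).$$
Then $4.5\le f_0\le10$.

Let $\bar F$ be a large absolute constant, specified in Step 2. For $k<k_0$ we use the residuals of Lemma 4.2. The scalars in these finitely many steps depend continuously on finitely many moments $g_0^tH^jg_0$ and $\bar g_0^t\bar H^jR\bar g_0$. These moments differ from their two-dimensional values by at most $11\gamma^2$. We can therefore fix $\gamma$, independently of $\kappa$, so that the steps remain admissible and $F_{k_0}>\bar F$.

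For $k\ge k_0$, call step $k$ *active* if $\theta_k\le\phi_k/4$. We take $\rho_k=-\sigma q_k^\nu p_k$ at active steps and $\rho_k=0$ otherwise.

*Step 2: growth of $F$.* Put
$$h_k=B_k^{-1/2},\qquad\hat q_k=\frac1{\|g_k\|^2V_k}=\frac{q_k}{b_k^2},\qquad u_k=\Big(\frac{\xi_k}{\|g_k\|},\frac{\zeta_k}{\sqrt{Q_k}}\Big).$$
If $F_k\ge\bar F$, then (4.3) shows that $h_k$ is as small as we wish, and that
$$\|u_k\|^2=\theta_k+\phi_k\ge c\,h_k^2F_k.\tag{4.6}$$

By (2.4) and (3.3),
$$\|g_{k+1}-g_k\|\le1.2h_k\|g_k\|,\qquad\|v_{k+1}-v_k\|\le\frac{1.1}{\|g_{k+1}\|}=O(h_k)\sqrt{Q_k}.$$
Also $Q_k\le V_k$, $\xi_{k+1}=\xi_k+\tau_k\zeta_k$ and $\zeta_{k+1}=\zeta_k-a_{k+1}\xi_{k+1}$. It follows that
$$\frac{h_{k+1}}{h_k}=1+O(h_k),\qquad\frac{\hat q_{k+1}}{\hat q_k}=1+O(h_k),\qquad\|u_{k+1}-u_k\|=O(h_k)\|u_k\|.\tag{4.7}$$

For large $\bar F$, an active step therefore has $\theta_{k+1}\le\frac12\min\{\phi_k,\phi_{k+1}\}$. Then (4.2) and (4.6) give
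$$F_{k+1}-F_k\ge0.45|\rho_k|\phi_k\ge c\,\hat q_k^{\,\nu}h_k^2F_k.\tag{4.8}$$
The other steps leave $F_k$ unchanged. By induction, $F_k\ge\bar F$ for all $k\ge k_0$.

*Step 3: the sequence $\xi_k$ changes sign often.* Let $\varepsilon_0=\gamma^2/880$, and let $N$ be the first index with $f_N\le\varepsilon_0f_0$. We may assume that $N$ exists and that $N\le\kappa$, since otherwise the theorem holds.

Write $g_k=r_k(H)g_0$, where $r_k$ is a polynomial of degree $k$ with $r_k(0)=1$. Then $\xi_k=r_k(1)$ and $f_k\ge\frac12\gamma^2\sum_iw_ir_k(\lambda_i)^2$. The Cauchy–Schwarz inequality gives
$$\sum_iw_i|r_k(\lambda_i)|\le\tfrac12\qquad(k\ge N).\tag{4.9}$$
By (4.5), $N>n_0$, which exceeds $k_0$ for large $\kappa$.

Lemma 3.3 gives $B_k\le C\kappa$ for $k\le N+1$. For $k\ge k_0$ we have $D_k\le\tau_k\le2.4h_k^2f_k$, so $f_N\ge f_{N-1}/2$. Hence $\|g_k\|^2\ge c/\kappa$ for all $k\le N$. Since $|\xi_{N+1}-\xi_N|\ge0.8h_N\|g_N\|\sqrt{\phi_N}$, inequality (4.6) shows that some $N'\in\{N,N+1\}$ satisfies
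$$|\xi_{N'}|\ge c\,\|g_N\|h_N^2\ge c\,\kappa^{-3/2}.\tag{4.10}$$

By (2.3), the residual polynomials obey
$$\frac{r_{k+1}-r_k}{\tau_k}-\frac{r_k-r_{k-1}}{\tau_{k-1}}=-\lambda a_kr_k,$$
with the second term omitted for $k=0$. They are therefore positive multiples of the leading principal minors of $T-\lambda I$, where $T$ is a symmetric tridiagonal matrix with nonzero off-diagonal entries. This matrix is positive definite because $r_k(0)=1$. Thus $r:=r_{N'}$ has positive zeros $z_i$. By the Sturm sequence property [20], the number $Z$ of zeros in $(0,1)$ equals the number of sign changes in $\xi_0,\dots,\xi_{N'}$.

Put
$$\Pi=\sum_i\frac1{z_i}=-r'(0)=\sum_{j<N'}\tau_jA_j.$$
By (4.1), $\tau_j\le2.5D_j$, and $A_j\le C\kappa^2$ for $j<N'$. So $\Pi\le C\kappa^2$. If $\nu>0$, Lemma 3.2 with $\varepsilon=\varepsilon_0/2$ gives $\Pi\le C\kappa K$ and $K^\nu\le C\log\kappa$. In all cases,
$$\Pi^\nu\le C\kappa^\nu\log\kappa.\tag{4.11}$$

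Let $S=\sum_{z_i>1}1/z_i$. Then $|r(1)|\le(1+\Pi)^Ze^{-S}$. Combining this with (4.10),
$$r^*:=\max_{|z|=1}|r(z)|\le(1+\Pi)^Ze^S\le C\kappa^{3/2}(1+\Pi)^{2Z}.$$
The Taylor polynomial of $r$ of degree $n_0$ differs from $r$ by at most $2^{-n_0}r^*$ on $[0,\frac12]$. Applying (4.5) to it and using (4.9), we get $1\le\frac12+11\cdot2^{-n_0}r^*$. For large $\kappa$ it follows that
$$Z\ge c\sqrt\kappa/\log\kappa.\tag{4.12}$$

*Step 4: the cost of each sign change.* Call $k$ a *crossing* if $\xi_k\ne0$ and $\xi_k\xi_{k+1}\le0$. At least $Z-k_0$ crossings lie in $[k_0,N')$. At each of them $|\xi_k|\le\tau_k|\zeta_k|$, so $\sqrt{\theta_k}\le1.2h_k\sqrt{\phi_k}$.

By (4.7), there is an absolute $c_1>0$ with the following property. Throughout the window $k\le j\le k+c_1/h_k$, the numbers $h_j$ and $\hat q_j$ stay within a factor $2$ of $h_k$ and $\hat q_k$, and $\|u_j-u_k\|\le\|u_k\|/10$. All steps in the window are therefore active. Moreover, $\zeta_j$ keeps its sign, so $\xi_j$ is strictly monotone and the window contains no other crossing.

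The windows are thus disjoint, and all but the last lie in $[k_0,N')$. Let $\mathcal C$ be the set of crossings that start these complete windows. Then $|\mathcal C|\ge Z-k_0-1$, which is at least $Z/2$ for large $\kappa$.

We now sum three quantities over the windows: their lengths, the increments of $\log F$, and the terms $\tau_jA_j$. For the second we use (4.8) and the bound $F_{N'}\le C\kappa$ from (4.3). For the third we use $\tau_jA_j\ge c\,h_j^2/\hat q_j$. This gives
$$\sum_{k\in\mathcal C}\frac1{h_k}\le CN,\qquad\sum_{k\in\mathcal C}\hat q_k^{\,\nu}h_k\le C\log\kappa,\qquad\sum_{k\in\mathcal C}\frac{h_k}{\hat q_k}\le C\Pi.$$
Since $(1/h)^{1+\nu}(\hat q^{\,\nu}h)(h/\hat q)^\nu=1$, Hölder's inequality yields
$$|\mathcal C|^{2+2\nu}\le CN^{1+\nu}\,\Pi^\nu\log\kappa.$$
With (4.11) and (4.12), we conclude that $N^{1+\nu}\ge c\,\kappa/(\log\kappa)^{4+2\nu}$. Since $(4+2\nu)/(1+\nu)\le4$, the theorem follows. □

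## 5. Conclusions

For the unrestarted FR and DY methods and the family between them, the scaling of the Wolfe tolerances determines the worst-case exponent of $\kappa$ on quadratics. With the power $\nu\in(0,1]$ this exponent is exactly $1/(1+\nu)$. The ordinary strong Wolfe search can make the methods nearly as slow as steepest descent. The search of [1] keeps the order $\sqrt\kappa$, up to logarithms, for every admissible choice of steplengths and without knowledge of any problem constant.

The upper bound extends to strongly convex functions with Lipschitz gradient and Hessian, but it expresses an acceleration only when $\eta$ is moderate. We have not determined the best logarithmic factors or the best dependence on $\eta$. The analysis also does not cover formulas of Polak–Ribière type, including the parameter proposed in [1].
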